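# Sharp numbers of repetitions for binary regression mixtures with unknown links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite mixtures of binary regressions observed through $p$ conditionally independent outcomes per individual. The covariates have full support, the regression vectors are non-zero but may be proportional, and the number of populations is unknown. When the populations share one unknown link, which may be any continuous distribution function, we prove that four repetitions identify the model and that three do not. The counterexample uses piecewise linear links that reach $0$ and $1$. When the shared link stays strictly between $0$ and $1$ and has an exponential moment, the exact number is three. When the populations use at most $L$ unknown links and their regression vectors lie in an open half-space, the exact number is $2L+1$, however many populations there are.

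## 1 Introduction

Repeated binary responses from a heterogeneous population are often described by a finite mixture of regressions. An individual belongs to population $k$ with probability $\omega_k$. Given the population and the covariates $X_1,\ldots,X_p\in\mathbb R^d$, the outcomes $Y_1,\ldots,Y_p\in\{0,1\}$ are independent, with
$$P(Y_j=1\mid k,X_1,\ldots,X_p)=g(\langle\beta_k,X_j\rangle+b_k).\tag{1}$$
Auder, Gassiat and Loum [2, Theorem 7] proved that $p=3$ repetitions identify the number $K$ of populations, all the parameters and the link $g$. They assume that the covariates have full support and that $g$ is a $C^1$ distribution function with values in $(0,1)$ whose derivative vanishes at infinity. They also assume that no two regression vectors are proportional.

The last assumption excludes every mixture with $K\geq2$ and a single covariate. It also excludes populations that differ only in their intercept, or in the strength or sign of a common effect. We ask how many repetitions are needed once it is removed.

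In [2], the assumption makes the $K$ response functions linearly independent, which is the usual condition for identification from three observations [1]. Without it, linear independence can fail, because translates and dilates of one function can be dependent (see [9]). For instance, the distribution function $g_0$ of the uniform law on $[-1,1]$ satisfies $2g_0(t)=g_0(2t+1)+g_0(2t-1)$.

For arbitrary components, the sharp number of repetitions is $2K-1$ [12, 14]. It decreases when small families of components are linearly independent [13], but there is no gain when three of them are dependent, as above. Other results need more structure. The link is known to be logistic in [4, 8]. In [5, 7], an unknown error law is recovered from two observations, but the latent variable acts by translation only. An unknown link and individual slopes are both allowed in [10], where the number of periods is large.

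Our main result, Theorem 1, is that three repetitions are not enough in general. A finite mixture with the uniform link $g_0$ can have the same law as a finite mixture with a link of another shape. Theorem 2 shows that four repetitions always suffice.

Theorem 2 also allows the link to vary between populations. Its bound depends on the number of shapes of links, and not on $K$. Theorem 3 gives a matching example when the regression vectors lie in an open half-space.

Finally, Theorem 4 shows that the conclusion of [2] survives proportional regression vectors for a class of links containing the logit and the probit, and that three is then optimal.

The table gives the least $p$ that identifies every mixture in each class. In all rows, the covariates have full support, the regression vectors are non-zero, the links are continuous distribution functions, and $K$ is finite and unknown.

| Links | Regression vectors | Least $p$ |
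|---|---|---|
| one unknown link | no further condition | $4$ |
| at most $L$ unknown links | in an open half-space | $2L+1$ |
| one unknown link, with $0<g<1$ and an exponential moment | no further condition | $3$ |
| arbitrary | no two proportional | $1$ |

The last row is a standard fact about ridge functions, included for comparison. To our knowledge, the other three are new. Sections 2 to 4 contain the statements and Section 5 contains the proofs.

## 2 Identifiability from repeated observations

A *link* is a continuous distribution function on $\mathbb R$. Two links have the same *shape* if $\tilde g(t)=g(\lambda t+b)$ for some $\lambda>0$ and $b\in\mathbb R$. As usual, only the shape of an unknown link can be identified.

A *response function* is a function $F(x)=g(\langle\beta,x\rangle+b)$ on $\mathbb R^d$, where $g$ is a link and $\beta\neq0$. The limits of $F$ along lines determine $\beta/\|\beta\|$, and the restriction of $F$ to this direction determines the shape of $g$. Once a representative of the shape is fixed, two quantiles determine $\|\beta\|$ and $b$.

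A *mixture* $\nu$ is a probability measure with finite support on the set of response functions. It gives weights $\omega_k>0$ to distinct functions $F_1,\ldots,F_K$. The equality $\nu=\tilde\nu$ thus means that the numbers of populations, the weights, the shapes and the parameters agree up to labelling.

The data are generated as in (1), with success probabilities $F_k(X_j)$, and the population is independent of the covariates. Throughout, $d\ge1$ is arbitrary and the law of $(X_1,\ldots,X_p)$ has support $(\mathbb R^d)^p$. We do not consider the additional categorical covariates of [2]. By continuity, knowing the conditional law of the outcomes amounts to knowing the functions
$$H_j(x_1,\ldots,x_j)=\sum_{k=1}^K\omega_k\prod_{i=1}^jF_k(x_i),\qquad j=1,\ldots,p.$$
It also amounts to knowing their centred versions
$$\bar H_j(x_1,\ldots,x_j)=\sum_{k=1}^K\omega_k\prod_{i=1}^j\big(2F_k(x_i)-1\big),\qquad j=1,\ldots,p.$$
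We write $\nu\equiv_p\tilde\nu$ when two mixtures give the same functions.

Some of the statements use one of the following assumptions.

- (A1) There is $v\in\mathbb R^d$ such that $\langle\beta_k,v\rangle>0$ for all $k$.
- (A2) The link satisfies $0<g(t)<1$ for all $t$, and $\int e^{\eta|t|}dg(t)<\infty$ for some $\eta>0$.
- (A3) No two of the vectors $\beta_1,\ldots,\beta_K$ are proportional.

Assumption (A1) holds when some covariate has a positive effect in every population. Assumption (A2) holds for the logit, probit and complementary log-log links. Assumption (A3) is condition (S2) of [2].

Let $\rho=0.7548\ldots$ be the real solution of $\rho^2+\rho^3=1$. For $0\le c<1$, let $g_c$ be the link whose density is proportional to
$$\mathbf 1_{[-1,1]}-c\,\mathbf 1_{[-\rho^7,\rho^7]}.$$
The link $g_0$ is that of the truncated linear probability model. For $c>0$, the link $g_c$ has a different shape.

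**Theorem 1 (Three repetitions are not enough).** *There is $c_0\in(0,1)$ with the following property. For every $c\in(0,c_0]$, there are a mixture $\nu$ whose populations all have link $g_c$ and a mixture $\tilde\nu$ whose populations all have link $g_0$, such that $\nu\equiv_3\tilde\nu$.*

With three repetitions, no number of individuals can therefore distinguish these two models. The proof is in Section 5.1.

*Remark.* These links are piecewise linear and reach $0$ and $1$, so they lie outside the class considered in [2]. Theorem 4 shows that no such example can satisfy (A2). We have not tried to estimate the number of populations in the construction.

**Theorem 2 (Identifiability by counting shapes).** *Let $\nu$ and $\tilde\nu$ be mixtures whose links, taken together, have at most $N$ shapes.*

*(i) If $\nu\equiv_{N+2}\tilde\nu$, then $\nu=\tilde\nu$.*

*(ii) If $\nu$ satisfies (A1) and $\nu\equiv_{N+1}\tilde\nu$, then $\nu=\tilde\nu$.*

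The proof is in Section 5.2. Two mixtures with one link each involve at most two shapes. Theorems 1 and 2 therefore show that model (1), with an unknown link, needs exactly four repetitions.

## 3 Several unknown links

Suppose now that each population uses one of at most $L$ unknown links. Neither $K$ nor the assignment of links to populations is known. Theorem 2 with $N=2L$ shows that $2L+2$ repetitions identify the mixture, and that $2L+1$ suffice under (A1). The second bound is sharp, even for links with any prescribed finite smoothness.

**Theorem 3 (Lower bound for $L$ links).** *Let $L\ge1$ and $r\ge1$ be integers. There are mixtures $\nu\neq\tilde\nu$ with $\nu\equiv_{2L}\tilde\nu$. Each of them satisfies (A1), has $L+1$ populations, and uses links of class $C^r$ with at most $L$ shapes.*

The proof is in Section 5.3. The links in this example vanish on a half-line.

*Remark.* Under (A1), the worst case thus already occurs with $L+1$ populations. Further populations with the same shapes never require more than $2L+1$ repetitions. Without (A1) and for $L\ge2$, the least number is $2L+1$ or $2L+2$, and we do not determine which.

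## 4 Two further identifiability results

### 4.1 Links with an exponential moment

**Theorem 4.** *(i) Let $\nu$ have a single link, which satisfies (A2), and let $\tilde\nu$ have a single, arbitrary link. If $\nu\equiv_3\tilde\nu$, then $\nu=\tilde\nu$.*

*(ii) For every integer $r\geq1$, there are a link $g$ of class $C^r$ satisfying (A2) and two mixtures $\nu\ne\tilde\nu$, both with link $g$, such that $\nu\equiv_2\tilde\nu$. Moreover $g'>0$, $g'$ vanishes at infinity, and $g(t)+g(-t)=1$.*

The proof is in Section 5.4.

*Remark.* The link in (ii) belongs to the class of [2], which also contains heavy-tailed links. For that whole class, without (A3), the least number of repetitions is three or four, by Theorems 2 and 4. We do not determine which.

### 4.2 Non-proportional regression vectors

Under (A3), repetitions are not needed at all.

**Proposition 1.** *If $\nu$ and $\tilde\nu$ both satisfy (A3) and $\nu\equiv_1\tilde\nu$, then $\nu=\tilde\nu$.*

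The proof, in Section 5.5, is the classical differencing argument for sums of ridge functions; compare [3].

## 5 Proofs

### 5.1 Proof of Theorem 1

When a link is symmetric, pairing each population with its opposite makes the third repetition uninformative. We therefore look for two location-scale mixtures, one of $g_c$ and one of $g_0$, that agree for two observations. An identity with weights of both signs is easy to find. The difficulty is to make all weights non-negative, and the choice of $\rho$ serves this purpose.

#### 5.1.1 An identity with one negative term

We have $1+\rho=\rho^{-2}$ and $1-\rho=(1-\rho^2)/(1+\rho)=\rho^5$. Hence, for $j\in\mathbb Z$,
$$\rho^j+\rho^{j+1}=\rho^{j-2},\qquad \rho^j-\rho^{j+1}=\rho^{j+5}.\tag{2}$$
The polynomial $x^3+x^2-1$ is irreducible over $\mathbb Q$. The additive group $\Lambda=\mathbb Z+\mathbb Z\rho+\mathbb Z\rho^2$ is therefore isomorphic to $\mathbb Z^3$. It contains $\rho^j$ for all $j\in\mathbb Z$, since it is a ring and $\rho^{-1}=\rho+\rho^2$.

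Let $\mathcal A$ be the algebra of finite real combinations of symbols $T^\lambda$, $\lambda\in\Lambda$, with $T^\lambda T^{\lambda'}=T^{\lambda+\lambda'}$. It is a ring of Laurent polynomials in three variables. It acts on $L^1(\mathbb R^2)$ by
$$(T^\lambda\Phi)(s,t)=\Phi(s-\lambda,t-\lambda).$$
Write $f^{\otimes2}(s,t)=f(s)f(t)$, and set
$$C_j=T^{\rho^j}+T^{-\rho^j},\qquad u_j=\mathbf 1_{[-\rho^j,\rho^j]},\qquad U_j=u_j^{\otimes2},\qquad h_j=u_{j-2}-c\,u_{j+5}.$$
Up to positive factors, $u_j$ is a dilate of the density of $g_0$, and $h_j$ is a dilate of the density of $g_c$.

Write $u_{j-2}=A+M+B$, where $M=u_{j+5}$ and $A$, $B$ are the indicators of the remaining intervals on the left and on the right. Expanding both sides gives
$$(A+M+B-cM)^{\otimes2}=(A+M+B)^{\otimes2}-c\big[(A+M)^{\otimes2}+(M+B)^{\otimes2}\big]+c\big[A^{\otimes2}+B^{\otimes2}\big]+c^2M^{\otimes2}.$$
By (2), the intervals of $A$ and $B$ have centres $\mp\rho^j$ and half-length $\rho^{j+1}$. Those of $A+M$ and $M+B$ have centres $\mp\rho^{j+1}$ and half-length $\rho^j$. Therefore
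$$h_j^{\otimes2}=U_{j-2}-c\,C_{j+1}U_j+c\,C_jU_{j+1}+c^2U_{j+5}.\tag{3}$$
We shall add finitely many translates of these identities, with positive weights, so that every negative term is absorbed.

#### 5.1.2 Two lemmas

Let $\mathcal A_+$ be the set of elements of $\mathcal A$ with non-negative coefficients. In the field of fractions of $\mathcal A$, let
$$\mathcal P=\{a/b:\ a,b\in\mathcal A_+,\ b\ne0\}.$$
This set is stable under sums, products and division by its non-zero elements.

Let $\Xi\simeq\mathbb R^3$ be the space of additive maps $\xi:\Lambda\to\mathbb R$, with any norm. Substituting $e^{\xi(\lambda)}$ for $T^\lambda$ turns each $u\in\mathcal P$ into a non-negative function $u(\xi)$ on $\Xi$.

The first lemma passes from inequalities between these functions to positivity of coefficients. It belongs to the theory developed by Handelman [6], and we include a proof.

**Lemma 1.** *Let $u,w\in\mathcal P$. Suppose that $u(\xi)\le Dw(\xi)$ for some constant $D$ and all $\xi\in\Xi$. Then $D'w-u\in\mathcal P$ for all large enough $D'$.*

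*Proof.* After multiplication by a common denominator, we may assume that $u,w\in\mathcal A_+$. We may also assume that $u\neq0$, so that $w\ne0$. Identify $\Lambda$ with $\mathbb Z^3$. Let $S$ be the set of exponents of $w$, and let $\Delta\subset\mathbb R^3$ be its convex hull.

Every exponent of $u$ lies in $\Delta$. Otherwise a separating linear form $\xi$ would give $u(t\xi)/w(t\xi)\to\infty$ as $t\to\infty$.

Let $q=\sum_{\lambda\in3\Delta\cap\mathbb Z^3}T^\lambda$, which is non-zero. Any exponent $\lambda$ of $qu$ lies in $4\Delta\cap\mathbb Z^3$. By Carathéodory's theorem, $\lambda=\sum_{i=1}^4t_is_i$ with $s_i\in S$, $t_i\ge0$ and $\sum_i t_i=4$. Some $t_i$ is at least $1$, and then $\lambda-s_i\in3\Delta\cap\mathbb Z^3$. So $\lambda$ is an exponent of $qw$. It follows that $q(D'w-u)\in\mathcal A_+$ for large $D'$. ∎

Write $\xi_j=\xi(\rho^j)$.

**Lemma 2.** *There are an integer $n\ge0$ and a number $\eta>0$ such that, for every $\xi\in\Xi$, some $k\in\{0,\ldots,n\}$ satisfies*
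$$\xi_k\xi_{k+1}\ge0\qquad\text{and}\qquad\min(|\xi_k|,|\xi_{k+1}|)\ge\eta\|\xi\|.$$

*Proof.* By homogeneity and compactness of the unit sphere, it suffices to find, for each $\xi\ne0$, some $k\ge0$ with $\xi_k\xi_{k+1}>0$.

The other roots of $x^3+x^2-1$ are non-real numbers $\zeta$ and $\bar\zeta$. Write $\zeta=|\zeta|e^{i\alpha}$ with $0<\alpha<\pi$. Since $\rho|\zeta|^2=1$, we have $|\zeta|>1$.

The ratio $\alpha/\pi$ is irrational. Otherwise $\zeta^m=\bar\zeta^m$ for some $m\ge1$, so $\rho^m$ has fewer than three distinct conjugates. Its degree divides $3$, so it is rational. This is impossible for an algebraic integer in $(0,1)$.

The recurrence $\xi_k=\xi_{k+2}+\xi_{k+3}$ gives $\xi_k=a\rho^k+\operatorname{Re}(z\zeta^k)$, where $a\in\mathbb R$ and $z\in\mathbb C$ are not both zero. If $z=0$, any $k$ works. If $z\ne0$, let $k\to\infty$ along a sequence on which $\arg z+k\alpha\to-\alpha/2$ modulo $2\pi$. Then $\xi_k/|\zeta|^k$ and $\xi_{k+1}/|\zeta|^{k+1}$ both tend to $|z|\cos(\alpha/2)>0$. ∎

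#### 5.1.3 Choice of the weights

By (2), $C_jC_{j+1}=C_{j-2}+C_{j+5}$. The two elements
$$\gamma_j=\frac{C_{j-2}}{C_jC_{j+1}},\qquad\delta_j=\frac{C_{j+5}}{C_jC_{j+1}}$$
of $\mathcal P$ thus have sum $1$. Their values are
$$\gamma_j(\xi)=\frac{\cosh(\xi_j+\xi_{j+1})}{2\cosh\xi_j\cosh\xi_{j+1}},\qquad\delta_j(\xi)=\frac{\cosh(\xi_j-\xi_{j+1})}{2\cosh\xi_j\cosh\xi_{j+1}}.\tag{4}$$

**Lemma 3.** *There are $c_0\in(0,1)$ and a non-zero, finitely supported sequence $(y_j)_{j\in\mathbb Z}$ in $\mathcal P$ such that*
$$c^{-1}\gamma_{j+2}\,y_{j+2}-y_j+y_{j-1}\in\mathcal P\qquad\text{for all }j\in\mathbb Z\text{ and }0<c\le c_0.\tag{5}$$

*Proof.* Take $n$ and $\eta$ from Lemma 2. In this proof, inequalities are between functions on $\Xi$.

By (4), $\gamma_j\ge\frac12e^{-|\xi_j|-|\xi_{j+1}|}$. Hence there is a constant $D$ such that
$$\gamma_0\gamma_1\cdots\gamma_n\ge2^{-n-1}e^{-D\|\xi\|}.$$
Fix an integer $\ell\ge1$ with $2\ell\eta\ge D$. Define the following elements of $\mathcal P$:
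$$\Sigma=\sum_{k=0}^n\gamma_k\delta_k^{-\ell},\qquad v_j=\gamma_j\delta_j^{-\ell}+\gamma_j\gamma_{j+1}\cdots\gamma_n\Sigma\quad(0\le j\le n),\qquad w_j=\sum_{i=0}^{\min(j,n)}v_i\quad(j\ge0).$$

For the index $k$ given by Lemma 2, formula (4) yields $\gamma_k\ge1/2$ and $\delta_k\le2e^{-2\eta\|\xi\|}$. So $\Sigma\ge2^{-\ell-1}e^{2\ell\eta\|\xi\|}$. Since every $\gamma_i$ is at most $1$, we obtain
$$v_j\ge\gamma_0\cdots\gamma_n\Sigma\ge\kappa:=2^{-\ell-n-2},\qquad0\le j\le n.$$

Now consider the two terms of
$$v_j/\gamma_j=\delta_j^{-\ell}+\gamma_{j+1}\cdots\gamma_n\Sigma.$$

- At a point where $\gamma_j\ge1/2$, the first term is at most $2v_j$. At any other point, $\delta_j>1/2$ and the first term is at most $2^\ell\le2^\ell v_j/\kappa$.
- The second term is at most $v_{j+1}$ if $j<n$. If $j=n$, it equals $\Sigma$, which is at most $w_n$.

Thus $v_j$ is bounded on $\Xi$ by a constant multiple of $\gamma_jw_{j+2}$. By Lemma 1, there is $c_0\in(0,1)$ such that
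$$c^{-1}\gamma_jw_{j+2}-v_j\in\mathcal P\qquad\text{for }0\le j\le n\text{ and }0<c\le c_0.\tag{6}$$

Set $y_j=w_{j+2}$ for $-2\le j\le n$, and $y_j=0$ otherwise. For $-2\le j\le n-2$, we have $y_j-y_{j-1}=v_{j+2}$, and (5) is (6) with index $j+2$. For $j\in\{n-1,n\}$, we have $y_j=y_{j-1}$. For all other $j$, we have $y_j=0$. In these last two cases (5) is immediate. ∎

#### 5.1.4 End of the proof of Theorem 1

Fix $c\in(0,c_0]$ and put
$$a_j=\frac{y_j}{c\,C_jC_{j+1}}\in\mathcal P,\qquad\tilde a_j=a_{j+2}-c\,C_{j+1}a_j+c\,C_{j-1}a_{j-1}+c^2a_{j-5}.$$
Then
$$C_j\tilde a_j=\big(c^{-1}\gamma_{j+2}y_{j+2}-y_j+y_{j-1}\big)+c^2C_ja_{j-5},$$
so $\tilde a_j\in\mathcal P$ by Lemma 3. Both sequences have finite support. There is therefore a non-zero $q\in\mathcal A_+$ such that all $qa_j$ and $q\tilde a_j$ belong to $\mathcal A_+$. Applying $qa_j$ to (3) and summing over $j$ gives
$$\sum_j(qa_j)\,h_j^{\otimes2}=\sum_j(q\tilde a_j)\,u_j^{\otimes2}.$$

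Each side is a finite combination, with non-negative coefficients, of tensor squares of translates of the $h_j$ or of the $u_j$. The left side is not zero. Divide by the common total mass and integrate over $(-\infty,s]\times(-\infty,t]$. This gives probability vectors $(\omega_k)$ and $(\tilde\omega_l)$ such that
$$\sum_k\omega_kG_k(s)G_k(t)=\sum_l\tilde\omega_l\tilde G_l(s)\tilde G_l(t)\qquad\text{for all }s,t,\tag{7}$$
where $G_k(t)=g_c(\lambda_kt+b_k)$ and $\tilde G_l(t)=g_0(\tilde\lambda_lt+\tilde b_l)$, with $\lambda_k,\tilde\lambda_l>0$.

Let $e$ be a unit vector of $\mathbb R^d$. Let $\nu$ have link $g_c$ and give weight $\omega_k/2$ to each of the parameters $(\lambda_ke,b_k)$ and $(-\lambda_ke,-b_k)$. Define $\tilde\nu$ in the same way with $g_0$.

Both links satisfy $g(-t)=1-g(t)$, so opposite parameters give opposite functions $2F-1$. Hence $\bar H_1=0$ and $\bar H_3=0$ for both mixtures. Identity (7), together with its limit as $t\to\infty$, shows that they also have the same $\bar H_2$. So $\nu\equiv_3\tilde\nu$. ∎

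### 5.2 Proof of Theorem 2

The idea is to use one observation to eliminate all the populations of a given shape at once.

Let $\mathbb G$ be the group of maps $x\mapsto\sigma x+m$ with $\sigma>0$ and $m\in\mathbb R$. Let $\mathcal R$ be its real group algebra, whose elements are the finite sums $a=\sum_sa(s)s$. For a probability measure $P$ on $\mathbb R$, let $sP$ be its image under $s$. The algebra $\mathcal R$ acts on signed measures on $\mathbb R^j$ by applying the same map to all coordinates. In particular,
$$a\cdot P^{\otimes j}=\sum_sa(s)(sP)^{\otimes j}.$$

Order $\mathbb G$ lexicographically by $(\sigma,m)$. The product is $(\sigma,m)(\sigma',m')=(\sigma\sigma',\sigma m'+m)$, so this order is preserved by multiplication on either side. For $a\neq0$, let $\operatorname{lc}(a)$ be the coefficient of the largest element of its support. For non-zero $a$ and $b$, the product $ab$ is non-zero and
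$$\operatorname{lc}(ab)=\operatorname{lc}(a)\operatorname{lc}(b).\tag{8}$$

The next lemma is the Ore condition. The counting argument is due to Tamari [11].

**Lemma 4.** *For non-zero $a,b\in\mathcal R$, there are non-zero $u,w\in\mathcal R$ with $ua=wb$.*

*Proof.* Let $S$ be the union of the supports of $a$ and $b$. The group $\mathbb G$ is solvable, hence amenable as a discrete group. By Følner's criterion, there is a finite set $E\subset\mathbb G$ with $|ES|<2|E|$. The linear map $(u,w)\mapsto ua-wb$ from $\mathbb R^E\times\mathbb R^E$ to $\mathbb R^{ES}$ then has a non-zero element in its kernel. Both of its entries are non-zero, because $\mathcal R$ has no zero divisors. ∎

**Lemma 5.** *Let $P_1,\ldots,P_N$ be atomless probability measures on $\mathbb R$ that lie in distinct $\mathbb G$-orbits. If $a_1,\ldots,a_N\in\mathcal R$ satisfy*
$$\sum_{i=1}^Na_i\cdot P_i^{\otimes(N+1)}=0,$$
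*then $a_1=\cdots=a_N=0$.*

*Proof.* We use induction on $N$.

Let $N=1$ and suppose that $a_1\ne0$. Let $\varphi$ be the characteristic function of $P_1$, and set $A_\sigma(z)=\sum_ma_1(\sigma,m)e^{imz}$. Taking the Fourier transform at $(t,z-t)$ gives
$$\sum_\sigma A_\sigma(z)\,\varphi(\sigma t)\,\varphi(\sigma(z-t))=0.$$
The entire functions $A_\sigma$ are not all zero. Let $r$ be the least of their orders of vanishing at $0$. Dividing by $z^r$ and letting $z\to0$, we get $\sum_\sigma\alpha_\sigma|\varphi(\sigma t)|^2=0$ for all $t$, with constants $\alpha_\sigma$ that are not all zero.

Let $Z$ be the difference of two independent variables with law $P_1$. Then $Z\ne0$ almost surely, and $\sum_\sigma\alpha_\sigma\operatorname{Law}(\sigma Z)=0$. Integrating $|x|^{iy}$ gives
$$\Big(\sum_\sigma\alpha_\sigma\sigma^{iy}\Big)E|Z|^{iy}=0,\qquad y\in\mathbb R.$$
The second factor is non-zero near $y=0$, so the first vanishes on an interval. This forces all $\alpha_\sigma$ to be zero, a contradiction.

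Now let $N\ge2$. Integrating out the last coordinate gives
$$\sum_{i=1}^Na_i\cdot P_i^{\otimes N}=0.\tag{9}$$
If some $a_i$ is zero, the induction hypothesis applies to (9). Suppose then that no $a_i$ is zero. Let $s_i$ be the largest element of the support of $a_i$, and put $Q_i=s_iP_i$. The orbits are distinct, so $Q_1(B)\ne Q_N(B)$ for some Borel set $B$.

Integrating the last coordinate against $1+\mathbf 1_B$ gives
$$\sum_{i=1}^Na_i'\cdot P_i^{\otimes N}=0,\qquad\text{where }a_i'(s)=a_i(s)\big(1+(sP_i)(B)\big).\tag{10}$$
The elements $a_i'$ and $a_i$ have the same support, and $\operatorname{lc}(a_i')=(1+Q_i(B))\operatorname{lc}(a_i)$.

By Lemma 4, $ua_N'=wa_N$ for some non-zero $u$ and $w$. Apply $u$ to (10), apply $w$ to (9), and subtract:
$$\sum_{i=1}^{N-1}(ua_i'-wa_i)\cdot P_i^{\otimes N}=0.$$
By induction, $ua_i'=wa_i$ for $i<N$ as well. Formula (8) now gives $1+Q_i(B)=\operatorname{lc}(w)/\operatorname{lc}(u)$ for every $i\le N$. This contradicts the choice of $B$. ∎

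We turn to the theorem. We may assume that exactly $N$ shapes occur, and we fix a representative of each. Call $v\in\mathbb R^d$ *generic* if it is orthogonal to none of the regression vectors of the two mixtures, and to none of their non-zero differences. Generic vectors are dense.

Let $v$ be generic. Distinct response functions $F$ occurring in the two mixtures have distinct restrictions $t\mapsto F(tv)$. If $\langle\beta,v\rangle>0$, the restriction is the distribution function of an atomless law $Q_F$, whose $\mathbb G$-orbit is given by the shape of the link. If $\langle\beta,v\rangle<0$, the restriction tends to $0$ as $t\to+\infty$.

Suppose that $\nu\equiv_{j+1}\tilde\nu$. Evaluate $H_{j+1}$ at $(t_1v,\ldots,t_{j+1}v)$ and let $t_{j+1}\to+\infty$. This gives
$$\sum_{k:\ \langle\beta_k,v\rangle>0}\omega_kQ_{F_k}^{\otimes j}=\sum_{l:\ \langle\tilde\beta_l,v\rangle>0}\tilde\omega_lQ_{\tilde F_l}^{\otimes j}.\tag{11}$$

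For (i), take $j=N+1$. By Lemma 5, the two mixtures give the same weight to every response function with $\langle\beta,v\rangle>0$. Replacing $v$ by $-v$ deals with the others.

For (ii), choose a generic $v$ in the non-empty open cone given by (A1). Then $H_1(tv)\to1$ as $t\to+\infty$, which forces $\langle\tilde\beta_l,v\rangle>0$ for all $l$. So (11) with $j=N+1$ follows directly from the equality of the functions $H_{N+1}$, and Lemma 5 applies again. ∎

### 5.3 Proof of Theorem 3

As in the lower bound of [14], we place all components on a line of probability measures and match moments along it. Here the line must also contain two different pairs of measures of the same shape.

Let $\tau=2^{-1/(r+1)}$. Take independent variables $J_0,J_1,\ldots$ and $B_1,B_2,\ldots$, where $P(J_n=k)=2^{-k-1}$ for $k\ge0$ and $B_n$ is uniform on $\{0,1\}$. Set
$$\varepsilon=\sum_{n\ge0}\tau^nJ_n+\sum_{n\ge1}\tau^nB_n.$$
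Both series have finite expectation. Following Wintner [16], group the terms of the second series by the residue of $n$ modulo $r+1$. This writes it as a sum of $r+1$ independent uniform variables. The distribution function $G$ of $\varepsilon$ is therefore of class $C^r$.

The characteristic function of $\varepsilon$ is
$$\varphi(t)=\prod_{n\ge0}\frac1{2-e^{i\tau^nt}}\ \prod_{n\ge1}\frac{1+e^{i\tau^nt}}2,$$
and it satisfies
$$(2-e^{it})\varphi(t)=\frac{1+e^{i\tau t}}2\,\varphi(\tau t).\tag{12}$$
For $z\in\mathbb R$, define $G_z(t)=(1-z)G(t)+zG(t-1)$. The definition and (12) give, respectively,
$$G_1(t)=G_0(t-1),\qquad G_{-1}(t)=G_{1/2}(t/\tau).\tag{13}$$
In particular $G_{-1}$ is a link. By convexity, $G_z$ is a link of class $C^r$ for every $z\in[-1,1]$, and these links are pairwise distinct.

Choose $z_0<z_1<\cdots<z_{2L+1}$ with $z_0=-1$, $z_1=0$, $z_2=1/2$ and $z_{2L+1}=1$. Let $c_i=\prod_{j\ne i}(z_i-z_j)^{-1}$. These are the coefficients of a divided difference of order $2L+1$. Their signs alternate, and $\sum_ic_i\,q(z_i)=0$ for every polynomial $q$ of degree at most $2L$. Taking $q=1$ shows that the $|c_i|$ have the same sum over even and over odd indices.

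Fix a unit vector $e$. Let $\nu$ give weights proportional to $|c_i|$ to the functions $x\mapsto G_{z_i}(\langle e,x\rangle)$ with $i$ even. Let $\tilde\nu$ do the same with $i$ odd. These mixtures are distinct, satisfy (A1), and have $L+1$ populations each. By (13), each has two populations of the same shape, hence at most $L$ shapes.

For $j\le2L$, the product $G_z(t_1)\cdots G_z(t_j)$ is a polynomial in $z$ of degree at most $2L$. Therefore $\nu\equiv_{2L}\tilde\nu$. ∎

For $L=1$, the weights are $(1/9,8/9)$ on $(G_{-1},G_{1/2})$ and $(2/3,1/3)$ on $(G_0,G_1)$.

### 5.4 Proof of Theorem 4

#### 5.4.1 Part (i)

It suffices to prove that the two links have the same shape, since Theorem 2(i) then applies with $N=1$.

Choose a generic $v$ with $\langle\beta_1,v\rangle>0$, and use (11) with $j=2$. Both sums are non-empty. Write the laws on the left as those of $\sigma_k\varepsilon+m_k$, and the laws on the right as those of $\tilde\sigma_l\tilde\varepsilon+\tilde m_l$. After increasing affine changes of $\varepsilon$ and $\tilde\varepsilon$, we may assume that the lexicographically largest pair on each side is $(1,0)$.

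Let $M(s)=Ee^{s\varepsilon}$ and $\tilde M(s)=Ee^{s\tilde\varepsilon}$. The largest scale on each side is $1$, so each of these functions is finite exactly where the moment generating function of the common marginal is finite. By (A2), this set is an interval with endpoints $s_-<0<s_+$. For $s,t\in(s_-,s_+)$,
$$\sum_k\omega_ke^{m_k(s+t)}M(\sigma_ks)M(\sigma_kt)=\sum_l\tilde\omega_le^{\tilde m_l(s+t)}\tilde M(\tilde\sigma_ls)\tilde M(\tilde\sigma_lt).\tag{14}$$

*First case: an endpoint is infinite.* Suppose that $s_+=\infty$. By (A2), $\varepsilon$ is unbounded above, so $s^{-1}\log M(s)\to\infty$ as $s\to\infty$. Jensen's inequality gives $M(\sigma_ks)\le M(s)^{\sigma_k}$. Hence $e^{m_ks}M(\sigma_ks)=o(M(s))$ unless $(\sigma_k,m_k)=(1,0)$.

Equality of the marginals shows that $\tilde\varepsilon$ is also unbounded above, so the same holds on the right. Divide (14) by its value at $t=0$ and let $s\to\infty$. We obtain $M(t)=\tilde M(t)$, so the shapes agree.

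If $s_-=-\infty$, apply the same argument to the mirror images of all the laws, normalized in the same way.

*Second case: both endpoints are finite.* We use Landau's theorem: a moment generating function has no analytic continuation to a neighbourhood of a finite endpoint of its interval of finiteness [15, Chapter II].

Put $A(z)=\sum_{k:\sigma_k=1}\omega_ke^{m_kz}$, and define $\tilde A$ likewise. The terms of (14) with scale less than $1$ are analytic in $s$ near $s_+$ and near $s_-$. So, for each fixed $t\in(s_-,s_+)$, the function
$$s\mapsto A(s+t)M(t)\,M(s)-\tilde A(s+t)\tilde M(t)\,\tilde M(s)$$
extends analytically near both endpoints.

Suppose that the vectors $\big(A(s_++t)M(t),\ \tilde A(s_++t)\tilde M(t)\big)$ were linearly independent for two values of $t$. Cramer's rule would then extend $M$ analytically near $s_+$, contradicting Landau's theorem. The same reasoning applies at $s_-$. With $R=A/\tilde A>0$, it follows that both functions
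$$t\mapsto R(s_++t)\frac{M(t)}{\tilde M(t)},\qquad t\mapsto R(s_-+t)\frac{M(t)}{\tilde M(t)}\tag{15}$$
are constant on $(s_-,s_+)$.

Thus $R(z+s_+-s_-)=\kappa R(z)$ for some constant $\kappa$. This holds on an interval, hence on $\mathbb R$ by analyticity. By our normalization, $R$ has a finite positive limit at $+\infty$, so $\kappa=1$. A periodic function with a limit is constant. By (15), $M/\tilde M$ is constant, and its value at $0$ is $1$. The shapes agree in this case too. ∎

#### 5.4.2 Part (ii)

Let $g$ be the distribution function of
$$\varepsilon=V_1+\cdots+V_{r+1}+J_0-J_1.$$
Here all variables are independent, the $V_i$ are uniform on $[-1,1]$, and $J_0,J_1$ are as in Section 5.3. This link is symmetric, is of class $C^r$, and satisfies (A2). Its derivative is positive, integrable and uniformly continuous, so it vanishes at infinity.

The characteristic function $\varphi(t)=(\sin t/t)^{r+1}/(5-4\cos t)$ satisfies
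$$(5-4\cos2t)\,\varphi(2t)=(\cos t)^{r+1}(5-4\cos t)\,\varphi(t).$$
Expanding the trigonometric polynomials gives a non-empty finite relation $\sum_kc_kG_k=0$ with non-zero real coefficients. The $G_k$ are the distinct distribution functions of certain variables $\varepsilon+m$ and $2\varepsilon+m$. Taking the limit at $+\infty$ gives $\sum_kc_k=0$, so $\sum_kc_k(2G_k-1)=0$.

Fix a unit vector $e$ and put $F_k(x)=G_k(\langle e,x\rangle)$. By symmetry, both $F_k$ and $1-F_k$ are response functions with link $g$. Let $\nu$ give a weight proportional to $|c_k|$ to $F_k$ if $c_k>0$, and to $1-F_k$ if $c_k<0$. Let $\tilde\nu$ make the opposite choices.

These mixtures have disjoint supports. Both have $\bar H_1=0$. They have the same $\bar H_2$, because replacing $F$ by $1-F$ only changes the sign of $2F-1$. ∎

### 5.5 Proof of Proposition 1

Group the terms in the equality of the functions $H_1$ by the line spanned by their regression vector. This gives
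$$\sum_{i=0}^nD_i(\langle\mu_i,x\rangle)=0,$$
where no two of the unit vectors $\mu_i$ are proportional. Each $D_i$ is bounded and, by (A3), involves at most one term from each mixture.

Fix $h\in\mathbb R$. For each $i\geq1$, choose $v_i\perp\mu_i$ with $\langle\mu_0,v_i\rangle=h$. Taking successive differences along $v_1,\ldots,v_n$ removes $D_1,\ldots,D_n$. The $n$-th difference of $D_0$ with step $h$ therefore vanishes. So $D_0$ is a bounded polynomial on every arithmetic progression, and hence is constant.

A single term $\omega F$ has infimum $0$ and supremum $\omega$. Both mixtures must therefore contribute a term to $D_0$, say $\omega F$ and $\tilde\omega\tilde F$. Comparing infima shows that their constant difference is zero. Comparing suprema then gives $\omega=\tilde\omega$, so $F=\tilde F$. The same argument applies to every $D_i$. ∎
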